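\documentclass[12pt]{article}
\usepackage[numbers]{natbib}
\usepackage[margin=2.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Err}{\mathrm{Err}}

\title{The Cost of Tuning for Accuracy under Capacity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When only a fixed share of the cases can be followed up, a common practice is to tune a nearest neighbor score for accuracy and then move its threshold to fit the capacity. Fraiman and Fraiman observed on credit data that tuning directly for detection does better. We determine how large the difference can be. Suppose that the feature density is bounded above and below on a cube, that the minority posterior is Lipschitz with values in $(0,1/2)$, and that its law has a continuous positive density at the optimal threshold. For every gradually widening sequence of rank weights, the least smoothed maximizer of leave-one-out accuracy then loses at least $(c+o_P(1))/\log n$ in detection rate, whatever threshold is used, whereas tuning for detection converges polynomially. The constant $c$ is explicit and is attained. For ordinary $k$-NN in dimension at least two, no way of choosing among the accuracy maximizers improves the order of the expected loss. For an arbitrary fixed distribution with a density, accuracy-tuned $k$-NN over a growing range $k=o(n)$ asymptotically retains half of the optimal detection rate, and the factor one half cannot be improved. Finally, on distributions that vary with $n$, it can be no better than random flagging at sample sizes exponential in the imbalance ratio.
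\end{abstract}

\tableofcontents

\section{Introduction}

A tax agency can audit a small fraction of the returns it receives. A laboratory can run a limited number of confirmatory tests each week. In such problems a classifier serves to decide which cases receive a scarce resource, and it should be judged by the number of rare cases found within the budget.

Fraiman and Fraiman~\cite{FF} formalize this objective and compare two ways of pursuing it with $k$ nearest neighbors. In the first, $k$ is selected by cross-validated accuracy, and the capacity enters afterwards through the threshold. In the second, $k$ itself is selected for detection under the capacity constraint. They state a consistency theorem for sequences $k\to\infty$ with $k/n\to0$. They also report that the second strategy improves on the first on one dataset, most clearly when the imbalance is severe \cite[Section 4.1]{FF}. This leaves open how large the improvement can be, and whether the first strategy is consistent at all.

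The mechanism behind our answers is simple. If the minority class is nowhere the more probable one, a vote among a multiple of $\log n$ neighbors already flags no validation point. Accuracy cannot register any further smoothing. The ranking, however, still carries noise of order $(\log n)^{-1/2}$.

We obtain four results. First, under the smoothness and imbalance assumptions A1 and A2 of Section~\ref{sec:log}, we prove a lower bound for all gradually widening sequences of rank weights (Definition~\ref{def:weights}). If the least smoothed accuracy maximizer is selected, then every threshold loses at least
\[
\frac{c_b\,J(\eta^\star)+o_P(1)}{\log n},
\qquad J(p)=\frac{1-2p}{4}\log\frac{1-p}{p},
\]
in detection rate. Here $\eta^\star<1/2$ is the largest value of the minority posterior and $c_b>0$ is explicit. One sequence of weights attains the bound for all these distributions. We also find the exact constant for ordinary $k$-NN, which is less than twice as large. Thus a change of weights gains less than a factor of two, while a change of tuning criterion gives a loss $O_P(n^{-1/(d+2)})$.

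Second, the logarithm does not come from the convention on ties. Under the same assumptions, for ordinary $k$-NN with $d\geq2$, \emph{all} accuracy maximizers are $O(\log n)$ with probability bounded away from zero.

Third, we drop the smoothness assumptions and let $k$ range up to $k_n$, where $k_n\to\infty$ and $k_n/n\to0$. For every distribution with a density, accuracy tuning asymptotically retains half of the optimal detection rate. An example shows that one half is the best universal constant. In particular, accuracy tuning followed by thresholding is not universally consistent.

Fourth, we let the prevalence $\pi_0$ tend to zero. Whenever $n\geq\pi_0^{-3}$ and $\log n=o(\pi_0^{-1}\log\pi_0^{-1})$, there are distributions on which accuracy tuning does no better than random flagging, while tuning for detection finds almost all minority cases.

Section~\ref{sec:framework} defines the procedures. Section~\ref{sec:log} proves the first two results and Section~\ref{sec:ext} the last two. Section~\ref{sec:concl} closes with some open questions.

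\subsection*{Relation to existing work}

The classical theory of nearest neighbor rules is due to Cover and Hart~\cite{CH} and Stone~\cite{Stone}; see~\cite{DGL} for leave-one-out estimates and data-dependent $k$. Hall, Park and Samworth~\cite{HPS} and Samworth~\cite{Sam} expand the excess misclassification risk and optimize $k$ and the weights. Our Lemma~\ref{lem:regret} is the counterpart of their variance term for a threshold fixed by capacity. The exponential decay in $k$ of voting errors away from posterior $1/2$ is standard; see~\cite{CD}. Upper bounds for nearest neighbor rules under imbalance, with suitably chosen $k$, appear in~\cite{SK,ASP}.

It has long been recognized that accuracy and probability estimation call for different amounts of smoothing. Friedman~\cite{Fri} argues that accuracy often favors heavier smoothing, and Provost and Domingos~\cite{PD} show experimentally that pruning trees for accuracy harms ranking. The failure studied here is one of undersmoothing. We know of no earlier lower bound on the detection rate of an accuracy-tuned nearest neighbor score. Our optimal constant rests on an inequality of Kearns and Saul~\cite{KS,BK}. The example in Section~\ref{subsec:half} uses clusters of slowly decaying mass, a device familiar from slow-rate constructions \cite[Chapter 7]{DGL}.

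\section{Theoretical Framework}
\label{sec:framework}

We recall the problem of~\cite{FF} (Section~\ref{subsec:setup}) and then describe the two tuning methods (Section~\ref{subsec:tuning}).

\subsection{Setup and notation}
\label{subsec:setup}

Let $(X,Y)\in\mathbb{R}^d\times\{0,1\}$, with $Y=0$ the minority label. Throughout, the law $\mu$ of $X$ has a density. Write $\pi_0=\PP(Y=0)$ and $\eta(x)=\PP(Y=0\mid X=x)$, and let $q=b\pi_0\in(0,1)$ be the given capacity. A \emph{rule} is a function $\varphi:\mathbb{R}^d\to[0,1]$, the probability of flagging $x$. Its capacity-adjusted detection rate~\cite{FF} and its regret are
\[
M(\varphi)=\frac{b\int\eta\varphi\,d\mu}{\max\{q,\int\varphi\,d\mu\}},
\qquad
\Reg(\varphi)=M^\star-M(\varphi),\qquad M^\star=\sup_\varphi M(\varphi).
\]
Flagging at random gives $M=q$.

The \emph{threshold rules} of a score $s$ are $\one_{\{s>\tau\}}+u\one_{\{s=\tau\}}$, with $\tau\in\mathbb{R}$ and $u\in[0,1]$. The one with $\int\varphi\,d\mu=q$ is the \emph{post-hoc rule} $\varphi_s$. We write $\underline{\Reg}(s)$ for the infimum of the regret over all threshold rules of $s$. A lower bound on $\underline{\Reg}(s)$ therefore covers every method of calibrating the threshold.

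\begin{lemma}
\label{lem:basic}
\begin{enumerate}
\item[(a)] $\Reg(\varphi_s)\leq\pi_0^{-1}\int|s-\eta|\,d\mu$.
\item[(b)] Suppose that $\mu(\eta>t)=q$. Put $G=\int(\eta-t)_+\,d\mu$ and
\[
\Delta(\varphi)=\int(\eta-t)_+(1-\varphi)\,d\mu+\int(t-\eta)_+\varphi\,d\mu.
\]
Then $\pi_0\Reg(\varphi)\geq\min\{\Delta(\varphi),G\}$, and $\pi_0\Reg(\varphi)=\Delta(\varphi)$ if $\int\varphi\,d\mu=q$.
\item[(c)] If $s\geq0$, every threshold rule of $s$ has $M\leq\PP(s(X)>0\mid Y=0)+q$.
\end{enumerate}
\end{lemma}

\begin{proof}
A rule can be thinned or enlarged to have mass $q$ without decreasing $M$. Among rules of mass $q$, the rule $\varphi_s$ maximizes $\int s\varphi\,d\mu$. Hence $M^\star=M(\varphi_\eta)$ and $\int\eta(\varphi_\eta-\varphi_s)\,d\mu\leq\int(\eta-s)(\varphi_\eta-\varphi_s)\,d\mu$, which gives (a).

For (b), use $\int\eta\varphi\,d\mu=t\int\varphi\,d\mu+G-\Delta(\varphi)$. It yields $\pi_0M^\star=tq+G$ and $\pi_0M(\varphi)\leq tq+(G-\Delta(\varphi))_+$, as well as the identity for mass $q$.

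For (c), let $u$ be the value of the rule at score $0$. Its mass is at least $u$, so $\{s=0\}$ contributes at most $uq/\max\{q,u\}\leq q$ to $M$.
\end{proof}

\subsection{Two ways of tuning a nearest neighbor score}
\label{subsec:tuning}

Let $(X_i,Y_i)$, $i\leq n$, be an i.i.d.\ training sample and put $\xi_i=\one_{\{Y_i=0\}}$. The subscript $(j)$ refers to the $j$-th nearest neighbor of the point $x$ under consideration. For probability vectors $w_k=(w_{k1},w_{k2},\ldots)$, $k\geq1$, define the score and the effective number of neighbors by
\[
s_k(x)=\sum_j w_{kj}\,\xi_{(j)},\qquad \kappa_k=\Big(\sum_jw_{kj}^2\Big)^{-1}.
\]

\begin{definition}
\label{def:weights}
The sequence $(w_k)$ is \emph{gradually widening} if $\kappa_k$ is increasing, $\kappa_{k+1}/\kappa_k\to1$, and both $k$ and the largest rank with nonzero weight are bounded by a polynomial in $\kappa_k$.
\end{definition}

Ordinary $k$-NN has $w_{kj}=1/k$ for $j\leq k$, and $\kappa_k=k$. Unless a smaller range is specified, the candidates are all $k$ whose weights vanish beyond rank $n-1$.

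Let $F_i(k)$ be the event that the score at $X_i$, computed without observation $i$, exceeds $1/2$. The number of leave-one-out errors is
\[
\Err(k)=\sum_i\xi_i+D(k),\qquad D(k)=\sum_i(1-2\xi_i)\one_{F_i(k)}.
\]
\emph{Accuracy tuning} selects a minimizer of $\Err$. We denote the smallest one by $\hat k$.

\emph{Capacity tuning} uses an independent calibration sample of size $n$. For each $k$, take the threshold rule of $s_k$ whose empirical mass on that sample is $q$. Among these rules, let $\hat\varphi_b$ be one with the largest empirical detection rate. The following routine bound serves as our benchmark.

\begin{proposition}
\label{prop:capacity}
For ordinary $k$-NN, with probability at least $1-4/n$,
\[
\pi_0\Reg(\hat\varphi_b)\leq\min_k\int|s_k-\eta|\,d\mu+4\sqrt{\frac{\log n}{n}}.
\]
\end{proposition}

\begin{proof}
Put $e=\sqrt{\log n/n}$ and condition on the training sample. By the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound over $k$, with the stated probability both $\int\varphi\,d\mu$ and $\int\eta\varphi\,d\mu$ are estimated within $e$ for all threshold rules of all candidates. The threshold rules of one score are nested, so the calibrated rule is within $e$ of $\varphi_{s_k}$ in $L^1(\mu)$. Selecting $k$ costs at most $2e$ in $\int\eta\varphi\,d\mu$. Exceeding the capacity by at most $e$ costs at most $e$ in $\pi_0M$. Now apply Lemma~\ref{lem:basic}(a).
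\end{proof}

\section{A Sharp Logarithmic Lower Bound}
\label{sec:log}

We first compute the regret of a score with few effective neighbors (Section~\ref{subsec:regret}). We then prove the lower bound (Section~\ref{subsec:lower}), show that it is attained (Section~\ref{subsec:exact}), and treat arbitrary tie-breaking (Section~\ref{subsec:ties}). In this section the distribution is fixed and satisfies two conditions.
\begin{itemize}
\item \textbf{A1.} $\mu$ is supported on $[0,1]^d$, with density bounded above and away from zero there. The function $\eta$ is Lipschitz and positive on $[0,1]^d$, and $\eta^\star=\max\eta<1/2$.
\item \textbf{A2.} There is $t$ with $\mu(\eta>t)=q$ near which $\eta(X)$ has a density $h$, continuous and positive at $t$.
\end{itemize}
The inequality $\eta^\star<1/2$ holds whenever the ratio of the minority density to the majority density is bounded and $\pi_0$ is small enough. Define
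\[
c_b=\frac{h(t)\,t(1-t)}{2\pi_0},\qquad
I(p)=\frac12\log\frac1{4p(1-p)},\qquad
J(p)=\frac{1-2p}4\log\frac{1-p}p.
\]
The letters $c$ and $C$ denote positive constants that do not depend on $n$. Let $B_k(p)=\PP(\mathrm{Bin}(k,p)>k/2)$. Stirling's formula and Chernoff's bound give, uniformly on compact subsets of $(0,1/2)$,
\begin{equation}
\label{eq:binom}
c\,k^{-1/2}e^{-kI(p)}\leq B_k(p)\leq e^{-kI(p)}.
\end{equation}

Scores with $\kappa_k=O(\log n)$ use at most $L_n=(\log n)^A$ neighbors, for some $A\geq2$. Let $r_n=C_1(L_n/n)^{1/d}$. Let $\Omega_n$ be the event that every ball of radius $r_n$ centered in the cube contains more than $L_n+1$ training points, and every ball of radius $2r_n$ contains at most $C_2L_n$. For suitable $C_1$ and $C_2$, Chernoff's bound on a grid of centers gives $\PP(\Omega_n)\to1$.

The same argument bounds all $k$-th neighbor distances by $C(k/n)^{1/d}$ for $k\asymp n^{2/(d+2)}$. For ordinary $k$-NN this gives $\int|s_k-\eta|\,d\mu=O_P(k^{-1/2}+(k/n)^{1/d})$, so Proposition~\ref{prop:capacity} yields
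\begin{equation}
\label{eq:poly}
\Reg(\hat\varphi_b)=O_P\big(n^{-1/(d+2)}\big).
\end{equation}

\subsection{The regret of a weighted score}
\label{subsec:regret}

The scores need not be asymptotically normal. The next lemma shows that only their variance matters.

\begin{lemma}
\label{lem:regret}
Assume A1 and A2, let $(w_k)$ be gradually widening, and fix $0<a'<a$. Then
\[
\min_{\kappa_k\leq a\log n}\underline{\Reg}(s_k)\geq\frac{c_b-o_P(1)}{a\log n},
\qquad
\max_{a'\log n\leq\kappa_k\leq a\log n}\big|\kappa_k\Reg(\varphi_{s_k})-c_b\big|\xrightarrow{P}0.
\]
\end{lemma}

\begin{proof}
Condition on features in $\Omega_n$. Consider only $k$ with $\kappa_k\leq a\log n$, and write $\sigma=\kappa_k^{-1/2}$.

\textit{Step 1: concentration.}
Let $g$ be one of $1$, $(\eta-t)_+$ and $(t-\eta)_+$. A label affects $s_k$ only on a ball of radius $r_n$, so it changes $\int g\one_{\{s_k>\tau\}}\,d\mu$ by $O(L_n/n)$. By McDiarmid's inequality, this integral is within $n^{-1/4}$ of its conditional mean except with probability $2\exp(-c\sqrt n/L_n^2)$. With probability tending to one, this holds for all our $k$ and all $\tau\in n^{-1/4}\mathbb{Z}$, since only $O(n^{1/4})$ of these thresholds matter. We work on this event. Every threshold rule lies between two grid rules whose thresholds differ by $n^{-1/4}$, and $n^{-1/4}=o(\sigma^2)$. In the limits below we may therefore replace the integrals by their conditional means.

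\textit{Step 2: a coupling.}
To evaluate those means, write $\xi_i=\one_{\{U_i<\eta(X_i)\}}$ with independent uniform $U_i$. Then
\[
s_k(x)=\eta(x)+\sigma\zeta_k+V(x),\qquad
\zeta_k=\sigma^{-1}\sum_jw_{kj}\big(\one_{\{U_{(j)}<t\}}-t\big).
\]
The law of $\zeta_k$ does not depend on $x$ and has mean zero and variance $t(1-t)$. The remainder $V(x)$ has mean $O(r_n)=o(\sigma)$ and variance at most $\sigma^2(|\eta(x)-t|+Cr_n)$. Hoeffding's inequality gives
\begin{equation}
\label{eq:hoeff}
\PP(|\zeta_k|>y)\leq2e^{-2y^2},\qquad
\PP\big(|s_k(x)-\eta(x)|>Cr_n+\sigma y\big)\leq2e^{-2y^2}.
\end{equation}

\textit{Step 3: indices tending to infinity.}
Take any sequence of samples in the event of Step 1, any indices $k\to\infty$, and any threshold rules $\varphi$ with thresholds $t+\sigma z_n$. Pass to a subsequence on which $z_n\to z\in[-\infty,\infty]$ and $\zeta_k$ converges in law to some $\zeta$. By~\eqref{eq:hoeff}, $\zeta$ has mean zero and variance $t(1-t)$.

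Under $\mu/\sigma$, the variable $v=(\eta-t)/\sigma$ has density $h(t+\sigma v)\to h(t)$ on bounded sets, and there $V/\sigma\to0$ in probability, uniformly. If $z$ is finite, \eqref{eq:hoeff} controls large $|v|$. In particular, the complement of a fixed neighborhood of $t$ contributes $O(e^{-c/\sigma^2})$ to the integrals. Hence
\begin{align}
\frac{\Delta(\varphi)}{\sigma^2}&\to h(t)\,\EE\int|v|\one_{\{v(v+\zeta-z)<0\}}\,dv
=\frac{h(t)}2\big(t(1-t)+z^2\big),\label{eq:delta}\\
\frac{\int\varphi\,d\mu-q}{\sigma}&\to h(t)\,\EE\int\big(\one_{\{v+\zeta>z\}}-\one_{\{v>0\}}\big)\,dv=-h(t)z.\label{eq:mass}
\end{align}
If $z$ is infinite, restricting to bounded sets of $v$ shows that $\Delta(\varphi)/\sigma^2\to\infty$.

With Lemma~\ref{lem:basic}(b), this proves the first assertion along such sequences. For the post-hoc rule, \eqref{eq:mass} and monotonicity in the threshold force $z=0$, and \eqref{eq:delta} gives the second assertion.

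\textit{Step 4: a fixed index.}
A threshold rule is either at least $1/2$ everywhere or at most $1/2$ on $\{s_k=0\}$. In the first case $\Delta\geq\frac12\int(t-\eta)_+\,d\mu>0$. In the second, $\Delta\geq\frac12\int(\eta-t)_+\one_{\{s_k=0\}}\,d\mu$. For fixed $k$ we have $\PP(s_k(x)=0)\geq c$, so Step 1 bounds this integral away from zero. Every sequence of indices has a subsequence that is constant or tends to infinity, so the first assertion follows.
\end{proof}

\subsection{A lower bound for all weights}
\label{subsec:lower}

We use the Kearns--Saul inequality~\cite{KS}, of which a complete proof is given in~\cite{BK}. For a Bernoulli variable $\xi$ with mean $p\in(0,1/2)$ and every $\lambda\in\mathbb{R}$,
\begin{equation}
\label{eq:KS}
\EE e^{\lambda(\xi-p)}\leq\exp\left(\frac{(1-2p)\lambda^2}{4\log((1-p)/p)}\right).
\end{equation}

\begin{theorem}
\label{thm:lower}
Assume A1 and A2. For every gradually widening sequence of weights, the smallest minimizer $\hat k$ of the leave-one-out error satisfies
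\[
(\log n)\,\underline{\Reg}(s_{\hat k})\geq c_b\,J(\eta^\star)-o_P(1).
\]
\end{theorem}

\begin{proof}
Given the features, the $\xi_i$ are dominated by independent Bernoulli variables of mean $\eta^\star$. Applying~\eqref{eq:KS} to each term of the score and optimizing over $\lambda$ gives
\[
\PP(F_i(k))\leq\exp\left(-\frac{(1/2-\eta^\star)^2\log((1-\eta^\star)/\eta^\star)}{1-2\eta^\star}\,\kappa_k\right)=e^{-J(\eta^\star)\kappa_k}.
\]
Fix $\varepsilon>0$, and let $k_0$ be the first index with $J(\eta^\star)\kappa_{k_0}\geq(1+\varepsilon)\log n$. Definition~\ref{def:weights} implies that $\sum_ke^{-\delta\kappa_k}<\infty$ for every $\delta>0$. Therefore $n\sum_{k\geq k_0}e^{-J(\eta^\star)\kappa_k}\to0$. With probability tending to one, $D(k)=0$ for all candidates $k\geq k_0$, and so $\hat k\leq k_0$. Since $\kappa_{k_0}\sim(1+\varepsilon)\log n/J(\eta^\star)$, the result follows from Lemma~\ref{lem:regret} on letting $\varepsilon\downarrow0$.
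\end{proof}

\begin{remark}
The proof uses the validation scheme only through a union bound over $O(n)$ predictions. It applies equally to $V$-fold cross-validation with $V$ fixed, and to a hold-out sample of size $O(n)$.
\end{remark}

\subsection{Exact constants}
\label{subsec:exact}

The tail bound derived from~\eqref{eq:KS} has the exact exponent when an average moves from $p$ to $1-p$. Such a move brings the score to $1/2$ if that average carries half of the weight. This suggests the \emph{two-level weights}
\[
w_{kj}=\frac1{2k}\quad(1\leq j\leq k),\qquad
w_{kj}=\frac1{2k^2}\quad(k<j\leq k+k^2).
\]
They are gradually widening, with $\kappa_k=4k^2/(k+1)$, and they do not depend on the distribution.

\begin{theorem}
\label{thm:exact}
Assume A1 and A2. Let $\Lambda=I(\eta^\star)$ for ordinary $k$-NN and $\Lambda=J(\eta^\star)$ for the two-level weights. In both cases,
\[
\frac{\kappa_{\hat k}}{\log n}\xrightarrow{P}\frac1\Lambda,
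\qquad
(\log n)\,\Reg(\varphi_{s_{\hat k}})\xrightarrow{P}c_b\,\Lambda.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:regret} it suffices to prove the first limit. The bound $\kappa_{\hat k}\leq(1+o_P(1))\log n/\Lambda$ follows as in Theorem~\ref{thm:lower}, using~\eqref{eq:binom} for ordinary $k$-NN. That argument also shows that some candidate has $D(k)=0$ with probability tending to one. Fix $\varepsilon\in(0,1)$. It remains to show that, with probability tending to one, $D(k)>0$ whenever $\Lambda\kappa_k\leq(1-\varepsilon)\log n$.

\textit{Step 1: many points are flagged.}
Condition on features in $\Omega_n$, and let $p_i$ be the conditional probability of $F_i(k)$. Take a small $\delta>0$ and put $p=\eta^\star-\delta$. With probability tending to one, at least $cn$ indices $i$ have $\eta\geq p$ at all the neighbors that enter the score. For these indices, $p_i\geq B_k(p)$ in the ordinary case. In the two-level case,
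\[
p_i\geq\PP\big(\mathrm{Bin}(k,p)\geq k(1-p+\delta)\big)\,
\PP\big(\mathrm{Bin}(k^2,p)>k^2(p-\delta)\big).
\]
The second factor is bounded away from zero. By Cram\'er's theorem the first is $\exp\{-k\,\mathrm{KL}(1-p+\delta\,\|\,p)+o(k)\}$, where KL is the Bernoulli divergence. Moreover, $\mathrm{KL}(1-p\,\|\,p)=4J(p)$ and $\kappa_k\sim4k$. In either case, a sufficiently small $\delta$ gives $\sum_ip_i\geq n^{\varepsilon/2}$ for large $n$ and all $k$ in the range.

\textit{Step 2: most of these flags are errors.}
Given the features, $\xi_i$ is independent of $F_i(k)$, so $\EE D(k)\geq(1-2\eta^\star)\sum_ip_i$. The summands $i$ and $j$ of $D(k)$ are independent unless $|X_i-X_j|\leq2r_n$, and their covariance is always at most $(p_i+p_j)/2$. Hence $\operatorname{Var}D(k)\leq CL_n\sum_ip_i$. Chebyshev's inequality gives $\PP(D(k)\leq0)\leq CL_nn^{-\varepsilon/2}$. A union bound over the $O(\log n)$ indices finishes the proof.
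\end{proof}

\begin{remark}
With $y=1-2p$, we have $2I(p)=\sum_{j\geq1}y^{2j}/j$ and $2J(p)=\sum_{j\geq1}y^{2j}/(2j-1)$. Thus $J<I<2J$, and $I/J\to2$ as $p\to0$. The best gradually widening weights reduce the regret of ordinary $k$-NN by less than a factor of two, whereas capacity tuning achieves~\eqref{eq:poly}.
\end{remark}

\subsection{Arbitrary tie-breaking}
\label{subsec:ties}

Since $\Err$ is constant beyond a multiple of $\log n$, one might hope to escape the lower bound by selecting a larger minimizer. However, the constant value need not be the minimum. Just before the flags disappear, a single one may remain, and it may be correct.

\begin{theorem}
\label{thm:ties}
Assume A1, A2 and $d\geq2$, and use ordinary $k$-NN. For every $\varepsilon>0$,
\[
\liminf_{n\to\infty}\PP\left(\text{every minimizer of }\Err\text{ is at most }\frac{(1+\varepsilon)\log n}{I(\eta^\star)}\right)\geq\frac{(\eta^\star)^3}4.
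\]
Consequently any choice $\tilde k$ of a minimizer, even one made with knowledge of the distribution, satisfies
\[
\liminf_{n\to\infty}\,(\log n)\,\EE\,\underline{\Reg}(s_{\tilde k})\geq\tfrac14(\eta^\star)^3\,c_b\,I(\eta^\star)>0.
\]
\end{theorem}

\begin{proof}
The second assertion follows from the first and Lemma~\ref{lem:regret}. By~\eqref{eq:binom}, $D$ vanishes beyond the stated bound with probability tending to one. It therefore suffices to find a deterministic $k$ for which $D(k)<0$ has the required probability.

\textit{Step 1: choice of $k$.}
Fix $p\in(0,\eta^\star)$ and put $\lambda_k=n\int B_k(\eta)\,d\mu$. Let $k$ be the first odd index with $\lambda_k\leq p/2$. By~\eqref{eq:binom}, $k\asymp\log n$. Also by~\eqref{eq:binom}, under the probability measures proportional to $B_j(\eta)\,d\mu$, the variable $\eta$ converges to $\eta^\star$ as $j\to\infty$. Since $B_k(\eta)\geq\eta B_{k-2}(\eta)$, we obtain for large $n$
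\[
p^2/2\leq\lambda_k\leq p/2,\qquad n\int\eta B_k(\eta)\,d\mu\geq p\lambda_k.
\]
Write $F_i=F_i(k)$, and let $p_i$ be its probability given the features. Because $kr_n\to0$, any $2k$ labels within distance $3r_n$ of $X_i$ have joint probabilities within a factor $1+o(1)$ of those of i.i.d.\ Bernoulli variables of mean $\eta(X_i)$. In particular, $p_i=(1+o(1))B_k(\eta(X_i))$ uniformly on $\Omega_n$.

\textit{Step 2: neighborhoods are rarely alike.}
Let $N_i$ be the set of the $k$ nearest other sample points to $X_i$. Call $i$ \emph{good} if $|N_j\setminus N_i|\geq(\log k)^2$ for all $j\neq i$. We claim that $\PP(i\text{ is good}\mid X_i=x)\to1$, uniformly in $x$.

There is an orthant of directions in which one can move a distance $1/2$ from $x$ without leaving the cube. As $d\geq2$, this part of the unit sphere lies in no affine hyperplane. It can thus be divided into finitely many small pieces of positive area such that, for every unit vector $e$, there are two pieces $P,P'$ with $\langle u-u',e\rangle\geq c$ for all $u\in P$ and $u'\in P'$.

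Let $m=\lceil(\log k)^3\rceil$, and let $\rho_l$ be the distance from $x$ to its $l$-th neighbor. Call the neighbors of ranks $k-m+1,\ldots,k$ \emph{inner}, and those of ranks $k+1,\ldots,k+m$ \emph{outer}. The masses of the balls of radii $\rho_l$ are uniform order statistics. Hence, with probability tending to one,
\[
\rho_1\geq\frac{n^{-1/d}}{\log k},\qquad
\rho_{k-m}\asymp(k/n)^{1/d},\qquad
\rho_{k+m}-\rho_{k-m}\leq C\,\frac mk\,(k/n)^{1/d}=o(\rho_1).
\]
The last relation uses $d\geq2$. Given the distances, the directions are independent and each falls in any given piece with probability at least $c$. So, with probability tending to one, every piece also contains the directions of more than $(\log k)^2+1$ inner neighbors and of as many outer ones.

Now write $X_j=x+\delta e$ with $|e|=1$ and $\delta\geq\rho_1$, and choose $P,P'$ for $e$. For an outer point $y=x+\rho u$ with $u\in P$ and an inner point $y'=x+\rho'u'$ with $u'\in P'$,
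\[
|y-X_j|^2-|y'-X_j|^2\leq(\rho-\rho')(\rho+\rho')-2\delta\big(c\rho'-(\rho-\rho')\big)<0.
\]
Thus $N_j$ contains either none of these inner points, or all of these outer points except possibly $X_j$. Since $|N_j\setminus N_i|=|N_i\setminus N_j|$, the claim follows.

\textit{Step 3: flags do not cluster.}
Condition on features in $\Omega_n$ and let $i$ be good. If $N_i\cap N_j=\emptyset$, then $\PP(F_i\cap F_j)=p_ip_j$. For each of the $O(L_n)$ other indices $j\neq i$, put $l=|N_j\setminus N_i|$. Let
\[
\psi(z)=\eta(X_i)e^z+(1-\eta(X_i))e^{-z},
\]
and let $z>0$ be its minimizer, so that $\psi(z)=e^{-I(\eta(X_i))}$. On $F_i\cap F_j$, the sum of the variables $2\xi-1$, with weight $1$ on $N_i\cap N_j$ and weight $1/2$ on the symmetric difference, is positive. Therefore
\[
\PP(F_i\cap F_j)\leq(1+o(1))\,\psi(z)^{k-l}\psi(z/2)^{2l}\leq C\sqrt k\,e^{-cl}p_i.
\]
We used~\eqref{eq:binom} and the strict Cauchy--Schwarz inequality $\psi(z/2)^2<\psi(z)$, which is uniform over the compact range of $\eta$. Since $l\geq(\log k)^2$ and $L_n$ is polynomial in $k$, these terms add up to $o(p_i)$.

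\textit{Step 4: conclusion.}
If exactly one point is flagged and it belongs to the minority class, then $D(k)=-1$. Given the features, this has probability at least
\[
\sum_{i\text{ good}}\Big(\eta(X_i)p_i-\sum_{j\neq i}\PP(F_i\cap F_j)\Big)
\geq\sum_{i\text{ good}}p_i\Big(\eta(X_i)-\sum_jp_j-o(1)\Big).
\]
By Step 2 and Markov's inequality, the indices that are not good contribute $o_P(1)$ to $\sum_ip_i$. The sums $\sum_iB_k(\eta(X_i))$ and $\sum_i\eta(X_i)B_k(\eta(X_i))$ have variance at most $\lambda_kB_k(\eta^\star)\to0$. The right-hand side is thus at least $\lambda_k(p-\lambda_k)-o_P(1)\geq p^3/4-o_P(1)$. Let $p\uparrow\eta^\star$.
\end{proof}

\section{Extensions}
\label{sec:ext}

We now drop A1 and A2 and ask how much detection can be lost in the limit, first for a fixed distribution (Section~\ref{subsec:half}) and then under growing imbalance (Section~\ref{subsec:severe}). We use ordinary $k$-NN. The results hold for every choice among the minimizers of $\Err$.

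\subsection{Arbitrary fixed distributions}
\label{subsec:half}

A bounded $k$ attains the Bayes error when $\eta$ takes only the values $0$, $1/2$ and $1$, as Cover and Hart~\cite{CH} observed for $k=1$. This case determines the worst limiting behavior.

\begin{theorem}
\label{thm:half}
\begin{enumerate}
\item[(i)] Let $k_n\to\infty$ with $k_n/n\to0$, and let $\tilde k$ minimize $\Err$ over $k\leq k_n$. For every distribution with a feature density,
\[
M(\varphi_{s_{\tilde k}})\geq\tfrac12M^\star-o_P(1).
\]
If $\mu(\eta\notin\{0,1/2,1\})>0$, then $M(\varphi_{s_{\tilde k}})\xrightarrow{P}M^\star$.
\item[(ii)] For every $b\geq2$, $\varepsilon>0$ and $\theta\in(0,1)$, there is a distribution with a bounded feature density on $[0,4]$ and $M^\star=1$ such that, with probability tending to one, $k=1$ is the unique minimizer of $\Err$ over $k\leq n^\theta$ and every threshold rule of $s_1$ has $M\leq1/2+\varepsilon$.
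\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
\textit{Step 1: large $k$.}
Given the distance from $x$ to its $(k+1)$-th neighbor, $ks_k(x)$ is binomial, with success probability the $\mu$-average of $\eta$ over the corresponding ball. For $\mu$-almost every $x$, these radii tend to zero in probability uniformly over $k\leq k_n$, and the averages tend to $\eta(x)$ by Lebesgue differentiation. Hoeffding's inequality and a union bound give, for every $\delta>0$ and $K\geq1$,
\begin{equation}
\label{eq:large}
\limsup_n\EE\int\max_{K\leq k\leq k_n}|s_k-\eta|\,d\mu\leq2\delta+\sum_{k\geq K}2e^{-2k\delta^2}.
\end{equation}
By Lemma~\ref{lem:basic}(a), the largest regret over $K\leq k\leq k_n$ tends to zero in probability as $n\to\infty$ and then $K\to\infty$.

\textit{Step 2: the general case.}
For fixed $k$, the same binomial representation shows that $\EE\,\Err(k)/n$ tends to
\[
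R_k=\int\big[\eta(1-B_k(\eta))+(1-\eta)B_k(\eta)\big]\,d\mu.
\]
A point is among the $k$ nearest neighbors of at most $C_dk$ others, by Stone's cone argument~\cite{Stone,DGL}. McDiarmid's inequality therefore gives $\Err(k)/n\to R_k$ in probability. The numbers $R_k$ tend to the Bayes error, and all of them exceed it if $\mu(\eta\notin\{0,1/2,1\})>0$. In that case every finite set of indices is eventually beaten by a larger fixed index. So $\tilde k\to\infty$ in probability, and Step 1 gives consistency.

\textit{Step 3: the exceptional case.}
Two distinct points of the support eventually have different nearest neighbors, and $\eta(X_{(1)})\to\eta(x)$ in probability for $\mu$-almost every $x$. Computing the first two moments gives
\begin{equation}
\label{eq:onenn}
\int\eta\,s_1\,d\mu\xrightarrow{P}\int\eta^2\,d\mu.
\end{equation}
Suppose that $\eta\in\{0,1/2,1\}$ almost surely, fix $k$, and put $S=\{s_k>0\}$. Then $\mu(S\cap\{\eta=0\})\to0$ in probability, and \eqref{eq:onenn} gives $\int_S\eta\,d\mu\geq\pi_0/2-o_P(1)$. The post-hoc rule either vanishes outside $S$ or equals one on $S$. In the first case $M\geq b/2-o_P(1)$, and in the second $M\geq1/2-o_P(1)$. Since $M^\star\leq\min\{b,1\}$, this settles each fixed $k$. Step 1 covers the remaining ones.
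\end{proof}

\begin{proof}[Proof of (ii)]
\textit{Step 1: construction.}
Put $\beta=(1-\theta)/2$, take $\pi_0$ small, and let $a=\pi_0^2$. Divide $[0,1)$, from left to right, into blocks of lengths $\ell_j\propto j^{-1-\beta/2}$. The distribution has three parts.
\begin{itemize}
\item Mass $1-2\pi_0+a$ is uniform on the outer thirds of the blocks, with $\eta=0$.
\item Mass $a_j\propto j^{-1-\beta}$, where $\sum_ja_j=a$, is uniform on the central ninth of block $j$, with $\eta=1$. We call this interval cluster $j$.
\item Mass $2(\pi_0-a)$ is uniform on $H=[3,4]$, with $\eta=1/2$.
\end{itemize}
The prevalence is $\pi_0$ and $\mu(\eta>0)<q$, so $M^\star=1$. By~\eqref{eq:onenn} and Lemma~\ref{lem:basic}(c), every threshold rule of $s_1$ has $M\leq1/2+(b+1/2)\pi_0+o_P(1)$. It remains to show that $k=1$ is selected.

Let $N=n^{1/(1+\beta)}$, so that $na_j\asymp(N/j)^{1+\beta}$. The expected number of clusters with exactly two sample points is of order $N$. As $N/\sqrt n\to\infty$, McDiarmid's inequality shows that there are at least $cN$ of them with probability tending to one. The expected number of points in clusters with at most two points is $O(N)$, and the clusters $j\leq\log n$ contribute $o(1)$ to it.

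\textit{Step 2: points in the clusters.}
For a sample point in cluster $j$, list the sample points outside that cluster by their distance from it. Call the point \emph{regular} if every nonempty initial segment of this list has more majority than minority labels.

An interval centered in cluster $j$ that meets another cluster $j'$ contains an outer third of block $j'$. The ratio of $a_{j'}$ to the mass of this third is $O(a\,(j')^{-\beta/2})$. If the interval meets $H$, it contains $[0,1]$. Hence the average of $\eta$ over the interval, with cluster $j$ removed, is always at most $1/3$ when $\pi_0$ is small. It tends to zero as $j\to\infty$ and the radius tends to zero.

Condition on the contents of cluster $j$ and on the distance to item $l+1$ of the list, taken as infinite if there is no such item. Let $p$ be the average just described at that radius. The segment of length $l$ violates regularity with probability at most $(4p(1-p))^{l/2}\leq(8/9)^{l/2}$. For fixed $l$, $p\to0$ in probability, uniformly over clusters $j>\log n$ with at most two points. By dominated convergence in $l$, only $o_P(N)$ points in clusters with at most two points are irregular.

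A regular point that is alone in its cluster is misclassified for every $k$. A point that is not alone is classified correctly for $k=1$, since its nearest neighbor is in the same cluster. A regular point in a cluster of two is misclassified for every $k\geq2$. On the clusters, every $k\geq2$ therefore makes at least $cN-o_P(N)$ more errors than $k=1$.

\textit{Step 3: majority points in the blocks.}
At most one majority point on each side has its nearest neighbor in cluster $j$. This requires cluster $j$ to be occupied, and the nearest part of length $\ell_j/9$ of the outer third on that side to contain at most one point. The expected number of these errors at $k=1$ is thus at most
\[
\sum_j2na_j\,\PP\big(\mathrm{Bin}(n-1,c\ell_j)\leq1\big)=O\big(n^{1-\beta/(1+\beta/2)}\big)=o(N).
\]
So a larger $k$ saves only $o_P(N)$ errors on these points.

\textit{Step 4: points in $H$.}
With probability tending to one, $H$ contains more than $n^\theta+1$ points, and their neighbors then lie in $H$. Condition on the features and order these points along the line. Each is misclassified with probability $1/2$, and the errors are independent within each residue class modulo $2k+1$. Apply Hoeffding's inequality to each class. With probability tending to one, for all $k\leq n^\theta$, the number of errors in $H$ differs from half the number of points by at most
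\[
C\sqrt{nk\log n}\leq Cn^{1-\beta}\sqrt{\log n}=o(N).
\]
Steps 2--4 give $\min_{2\leq k\leq n^\theta}\Err(k)-\Err(1)\geq cN-o_P(N)$.
\end{proof}

\begin{remark}
Proposition~\ref{prop:capacity} and~\eqref{eq:large} show that capacity tuning over the same range of $k$ is consistent for every distribution with a density. The comparison in~\cite{FF} is reported as a percentage gain over the post-hoc rule. For ordinary $k$-NN with $k\leq n^\theta$ and $b\geq2$, the supremum over fixed distributions of the asymptotic gain is therefore exactly $100\%$.
\end{remark}

\subsection{Severe imbalance}
\label{subsec:severe}

The guarantee of Theorem~\ref{thm:half}(i) is far from uniform. Accuracy tuning can lose the entire advantage over random flagging, at sample sizes much larger than capacity tuning needs.

\begin{theorem}
\label{thm:severe}
Fix the capacity $q\in(0,1/2]$. Let $\pi_0=\pi_0(n)\to0$, with $n\geq\pi_0^{-3}$ and $\log n=o(\pi_0^{-1}\log\pi_0^{-1})$. There is a sequence of distributions, with feature densities on $[0,4]$ and prevalence $\pi_0$, for which $M(\hat\varphi_b)\xrightarrow{P}1$, while $M(\varphi)\leq q+o_P(1)$ uniformly over all minimizers $k$ of $\Err$ and all threshold rules $\varphi$ of $s_k$.
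\end{theorem}

\begin{proof}
The assumptions allow us to choose integers $m$ with $m\pi_0\to0$ and $m\log(1/\pi_0)/\log n\to\infty$. Then $m\to\infty$ and $m/n=o(\pi_0^2)$. Fix a Lipschitz probability density $g$ supported on $[0,q/2]$. With probability $1-m/n$, let $X$ be uniform on $[0,1]$, where $\eta=pg$. Otherwise let $X$ be uniform on $[3,4]$, where $\eta=1$. Choose $p\sim\pi_0$ so that the prevalence is $\pi_0$. For large $n$, $M^\star=1$.

\textit{Step 1: all minimizers are small.}
With probability tending to one, $[3,4]$ contains between $m/2$ and $2m$ points, $(q/2,1]$ contains more than $n/2$ points, and fewer than $n/4$ labels are minority labels. In that case no point is flagged for $k>n/2$. Put $k_0=\lfloor m/3\rfloor$. Since
\[
n\sum_{k\geq k_0}\big(4p\|g\|_\infty\big)^{k/2}\to0,
\]
we may also assume that no point of $[0,1]$ is flagged for $k_0\leq k\leq n/2$. The points of $[3,4]$ are all flagged for $k=k_0$. None of them is flagged for $4m\leq k\leq n/2$, because their neighbors outside $[3,4]$ lie in $(q/2,1]$. Hence $D(k_0)<0$ and $D(k)=0$ for $k\geq4m$, so every minimizer is smaller than $4m$.

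\textit{Step 2: detection rates.}
For $k\leq4m$ we have $\{s_k>0\}\subseteq\{s_{4m}>0\}$. Given features as in Step 1, the expected share of the minority class in this set is at most $4mp\|g\|_\infty+m/(n\pi_0)\to0$. Lemma~\ref{lem:basic}(c) gives the claim for accuracy tuning.

For $k=\lceil\pi_0^{-2}\rceil$ we have $k/n\to0$. With probability tending to one, all points of $[0,1]$ then have their $k$ nearest neighbors within distance $o(1)$. On $[0,1]$, the score has conditional bias $o(p)$ and variance $O(p/k)$. Thus $\int|s_k-\eta|\,d\mu=o_P(\pi_0)$. Since also $\sqrt{\log n/n}=o(\pi_0)$, Proposition~\ref{prop:capacity} completes the proof.
\end{proof}

\section{Conclusions}
\label{sec:concl}

The advantage of capacity tuning observed in~\cite{FF} has a precise theoretical counterpart. Under A1 and A2, selecting the least smoothed accuracy maximizer replaces a polynomial rate by a logarithmic one, and Theorems~\ref{thm:lower} and~\ref{thm:exact} give the best constant over gradually widening weights. For ordinary $k$-NN with $d\geq2$, the logarithm persists in expectation under every tie-breaking rule. Without smoothness, nearly half of the attainable detections can be lost on a fixed distribution, and the whole advantage over random flagging can be lost when the distribution varies with $n$.

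Several questions remain. Our weights depend on ranks, whereas the experiment in~\cite{FF} uses weights computed from rescaled distances, so our constants do not apply directly to that implementation. We have not proved Theorem~\ref{thm:ties} for $d=1$, and its probability bound is not optimized. It would also be useful to know whether tuning the leaf size of a random forest for accuracy meets the same logarithmic barrier.

\end{document}
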